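# Contexts are Free: Exact Reductions from Stochastic Contextual Bandits to Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual linear bandits whose action sets come from an unknown distribution. Hanna, Yang and Fragouli reduced this problem to linear bandits with a fixed action set, but the resulting instances are misspecified. Only robust algorithms can then be used, and the misspecification term is as large as the regret itself. We show that misspecification can be avoided. For bounded rewards, we give a reduction under which an arbitrary linear bandit algorithm faces an *exactly* linear instance, even if the parameter changes in every round and the contexts are only exchangeable. Regret transfers up to a factor $1+\gamma$ and an additive $O(d^2\log^2T/\gamma)$. A variant runs in polynomial time. For sub-Gaussian noise, we give a second reduction that works in arbitrary dimension. As a consequence, for every convex action domain in $\mathbb R^d$ containing the origin and every parameter set, the minimax regrets with and without stochastic contexts differ by $o(\sqrt T)$. Even their leading constants agree.

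## 1 Introduction

| Reduction | Contexts | Setting | Misspecified? | Factor | Additive cost |
|---|---|---|---|---|---|
| [1] | i.i.d., known | fixed parameter | no | $1$ | $\tilde O(\sqrt T)$ |
| [1] | i.i.d., unknown | fixed parameter | yes | $O(1)$ | $\tilde O(d\sqrt T)$ |
| **Theorem 1** | exchangeable, unknown | varying parameter, bounded rewards | no | $1+\gamma$ | $\tilde O(d^2/\gamma)$ |
| **Theorem 2** | exchangeable, unknown | same, polynomial time | no | $1+\gamma$ | $\tilde O(d^3\log K/\gamma)$ |
| **Theorem 3** | i.i.d., unknown | fixed parameter, any dimension | no* | $O(1)$ | $\tilde O(\log^2N)$ |
| [2] | i.i.d., unknown | adversarial, polynomial time | yes | $O(1)$ | $\tilde O(\sqrt{d^3T\log K})$ |
| **Corollary 2** | exchangeable, unknown | adversarial, polynomial time | no | $2$ | $\tilde O(\sqrt{dT\log K}+d^3\log K)$ |

*Table 1: Cost relative to the regret on well-specified instances. All reductions for unknown contexts restart on doubling epochs. Here $d$ is the dimension, $T$ the horizon, $K$ the number of actions per round, and $N$ the size of a $1/T$-net of the parameter set. The asterisk means "after a change of measure with bounded likelihood ratio".*

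In a linear bandit, a learner repeatedly picks an action $x_t$ from a fixed set in $\mathbb R^d$ and observes a noisy value of $\langle x_t,\theta_\star\rangle$. In a contextual linear bandit, the action set $\mathcal A_t$ changes in each round, for example because each user has different features. The first model is easier to design algorithms for, while applications usually call for the second.

Hanna, Yang and Fragouli [1] connected the two models for i.i.d. contexts. The policy that maximizes $\langle a,\lambda\rangle$ over $\mathcal A_t$ behaves like the single action $g(\lambda)=\mathbb E[\arg\max_{a\in\mathcal A_t}\langle a,\lambda\rangle]$. If the context distribution is known, any linear bandit algorithm can be run on these actions. If it is unknown, $g$ must be estimated, and an error of order $\sqrt{d\log T/t}$ appears as misspecification. Later reductions for adversarial losses [2], Markovian contexts [3] and linear MDPs [4] also pass through misspecified instances.

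This has two costs. The algorithm must be made robust, so it is no longer an arbitrary black box. Also, misspecification $\epsilon$ costs about $\epsilon\sqrt d\,T$ in general [5], which here is $\tilde O(d\sqrt T)$. The reduction therefore cannot decide whether an unknown context distribution makes a given problem harder. We show that, to first order, it does not.

### 1.1 Our Results

#### The Reduction

**Theorem (Informal Statement of Theorem 1).** *For bounded rewards and unknown exchangeable contexts, any linear bandit algorithm can be given feedback that, with high probability, coincides with that of an exactly linear instance with the true parameters. The contextual regret is at most $1+\gamma$ times the regret of that algorithm, plus $O(d^2\log^2T/\gamma)$.*

**Theorem (Informal Statement of Theorem 2).** *Given linear optimization oracles, such a reduction runs in polynomial time, with additive cost $\tilde O(d^3\log K/\gamma)$.*

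**Theorem (Informal Statement of Theorem 3).** *For sub-Gaussian noise and any dimension, $\tilde O(\log^2N)$ contexts suffice to produce feedback whose likelihood ratio against an exactly linear instance is bounded with high probability.*

#### Implications and Related Work

**• Minimax Regret.** The minimax regret depends on the geometry of the actions and parameters, and is unknown for most geometries.

**Our Contribution [Theorem 4].** In every finite-dimensional geometry, stochastic contexts change the minimax regret by $o(\sqrt T)$. For bounded rewards the change is $\tilde O(d^{5/4}T^{3/8})$.

**Related Work.** The bound in [1] is $O(d\sqrt{T\log T})$, while fixed action sets admit $O(d\sqrt T)$ [7, 8]. Adversarial contexts can force $\Omega(d\sqrt{T\log T})$ [6], so our comparison needs a stochastic assumption. We know of no earlier comparison that preserves leading constants.

**• Kernels and General Reward Classes.** Every reward class is linear in a large enough space.

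**Our Contribution [Theorem 5].** Rates and constants transfer for classes with metric entropy $O(\epsilon^{-p})$ and $p<2$. This includes all Matérn kernels.

**Related Work.** The reductions in [9, 10] turn a *regression* method into a contextual bandit algorithm through a prescribed exploration rule. Ours leaves exploration to an arbitrary non-contextual algorithm.

**• Individual Context Distributions.** Some distributions induce much easier action sets than the worst case.

**Our Contribution [Theorem 6].** Without knowing the distribution, we obtain the guarantee of any given algorithm on the *true* mean actions $g(\lambda)$. The losses are restarts, a constant factor and an additive $\tilde O(d^2)$.

**Related Work.** In [1], misspecification is avoided only when the distribution is known or the contexts are product sets.

**• Changing and Adversarial Parameters.** Here there is no fixed parameter to estimate.

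**Our Contribution [Corollaries 1, 2].** Dynamic and adversarial regret guarantees transfer with no robustness requirement.

**Related Work.** The algorithms of [11, 12] handle unknown distributions through purpose-built estimators. The reduction of [2] needs a misspecification-robust algorithm and gives $\tilde O(\min\{d^2\sqrt T,\sqrt{d^3T\log K}\})$.

### 1.2 Technical Overview

We do not try to estimate $g(\lambda)$ more accurately. We announce an estimate $x(\lambda)$ and then adjust the rewards so that the estimate becomes correct.

In each round we place the current context in a pool of earlier ones. We weight the pool so that the weighted mean action of the chosen policy equals $x(\lambda)$. The current context is a uniformly random member of the pool, so its weighted reward has mean exactly $\langle x(\lambda),\theta_t\rangle$.

This argument works only once, because the weighted reward reveals information about the pool. Given that information, the next context is no longer exchangeable with the earlier ones. Our main observation is that *rounding the feedback to a single sign removes this leak*. The law of a sign is determined by its mean, and we have made the mean the same for every pool. The feedback is therefore independent of the pool, which can be reused in every round.

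The weights exist because Helly's theorem lets us choose $x(\lambda)$ so that it does not rely on any small set of contexts. Suboptimality gaps are nonnegative, so they concentrate multiplicatively and no $\sqrt T$ term appears.

Unbounded rewards cannot be rounded without loss. For them we correct the reward by online regression, which turns the bias into a product of two estimation errors. A little Gaussian noise then hides this bias from any algorithm.

Several ingredients are borrowed. The mean actions and epochs come from [1], and the oracle for an average of contexts comes from [2]. The independence argument adapts the proof that online conformal predictors make independent errors [13]. Hiding a real sample among replicas appears in mechanism design [14], and the weights are calibration weights from survey sampling [15]. The regression correction is the doubly robust estimator [16, 17], and its exponential-weights analysis is standard [18].

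### 1.3 Paper Organization

Section 2 gives the models, Section 3 the reductions, and Section 4 their consequences. The appendices contain the remaining proofs.

## 2 Notation and Models

**Notation.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max(y,0)$, and assume $T\ge3$. The letter $c$ denotes universal constants. For a set of rounds $J$, let $P_Jf=|J|^{-1}\sum_{i\in J}f(\mathcal A_i)$. A variable $X$ is $\nu$-sub-Gaussian if $\mathbb Ee^{zX}\le e^{\nu^2z^2/2}$ for all $z$.

**Contextual Linear Bandits.** The learner knows a convex domain $\mathcal K\ni0$ and a set $\Theta$ of linear functionals with
$$\|\theta\|:=\sup_{a\in\mathcal K}|\langle a,\theta\rangle|\le1.$$
Outside Sections 3.3 and 4.2, $\mathcal K$ is compact and spans $\mathbb R^d$. Nets are taken in the norm $\|\cdot\|$.

The contexts $\mathcal A_t\subseteq\mathcal K$ are drawn before play, and the parameters $\theta_t\in\Theta$ are deterministic. In round $t$ the learner sees $\mathcal A_t$, plays $a_t\in\mathcal A_t$ and receives $r_t$. Given all contexts and all earlier randomness, the law of $r_t$ depends only on $(\mathcal A_1,a_1,r_1,\dots,\mathcal A_t,a_t)$ and has mean $\langle a_t,\theta_t\rangle$. The regret is
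$$R_T=\sum_{t=1}^T\max_{a\in\mathcal A_t}\langle a-a_t,\theta_t\rangle.$$

We assume that maxima over contexts are attained, and we break ties by fixed measurable rules. Define
$$\pi_\lambda(\mathcal A)=\arg\max_{a\in\mathcal A}\langle a,\lambda\rangle,\qquad \Delta_{\lambda,\theta}(\mathcal A)=\max_{a\in\mathcal A}\langle a-\pi_\lambda(\mathcal A),\theta\rangle\in[0,2].$$
Note that $\Delta_{\lambda,\theta}\le2\|\lambda-\theta\|$.

**Bounded Model.** Rewards lie in $[-1,1]$ and the contexts are exchangeable. This covers i.i.d. contexts, and arbitrary contexts presented in random order.

**Sub-Gaussian Model.** The contexts are i.i.d. from an unknown $\mathcal D$, $\theta_t=\theta_\star$, and $\eta_t=r_t-\langle a_t,\theta_\star\rangle$ is conditionally $1$-sub-Gaussian. This is the model of [1].

**Linear Bandits.** A linear bandit instance $L$ has $\mathcal A_t=\mathcal X$ for a finite set $\mathcal X\subseteq\mathcal K$. It is *binary* if its rewards are $\pm1$. An algorithm $\Lambda$ receives $\mathcal X$ and the horizon, and $R^\Lambda(L)$ denotes its regret.

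## 3 Reduction from Stochastic Contextual to Linear Bandits

### 3.1 Exact Reduction for Bounded Rewards

Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$. Let $\Theta'$ be a $1/T$-net of the unit ball of $\|\cdot\|$ with $|\Theta'|\le(3T)^d$. Put
$$\ell=(2d+3)\ln(3T)+\ln(1/\delta),\qquad k=\lceil12\ell/\gamma\rceil.$$

Choose even integers $2\le t_1<\dots<t_M<T$ and set $t_{M+1}=T$. Epoch $m$ consists of rounds $t_m+1,\dots,t_{m+1}$. Within it, write $n=t_m/2$. The rounds $[n]$ form the *pilot*. At round $t$, the *pool* is $J_t=\{n+1,\dots,t\}$, which includes the current round.

**Lemma 1.** *For any $v_1,\dots,v_n\in\mathbb R^d$, the following sets, indexed by $I\subseteq[n]$ with $|I|\le k$, have a common point:*
$$Z_I=\Big\{\sum_iu_iv_i:\ u\in[0,1]^n,\ u_i=0\text{ for }i\in I,\ \sum_i(1-u_i)\le(d+1)k\Big\}.$$

*Proof.* The sets are convex. Any $d+1$ of them contain the sum of the $v_i$ whose indices lie in none of the corresponding sets $I$. Apply Helly's theorem. ∎

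**Fixed action space.** Let $y(\lambda)$ be the point of Lemma 1 for the pilot actions $v_i=\pi_\lambda(\mathcal A_i)$. Define
$$x(\lambda)=\frac{y(\lambda)}{(1+\gamma)n},\qquad \mathcal X_m=\{x(\lambda):\lambda\in\Theta'\}\subseteq\mathcal K.$$
Fix one label $\lambda$ for each action. With $\kappa=(d+1)k$, every $\theta$ with $\|\theta\|\le1$ satisfies
$$\big|(1+\gamma)\langle x(\lambda),\theta\rangle-P_{[n]}\langle\pi_\lambda,\theta\rangle\big|\le\kappa/n.\tag{1}$$

**Algorithm 1 (exact reduction).** Play arbitrarily for $t_1$ rounds. In epoch $m$, start a fresh copy of $\Lambda$ on $\mathcal X_m$. In each round $t$:

1. Receive $x_t=x(\lambda_t)$ from $\Lambda$. Play $a_t=\pi_{\lambda_t}(\mathcal A_t)$ and observe $r_t$.
2. List the contexts of the pool in a fresh uniformly random order $C_1,\dots,C_{|J_t|}$.
3. Using only this list, $\lambda_t$ and $x_t$, find weights $w_i\in[0,1]$ such that
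$$\frac1{|J_t|}\sum_iw_i\,\pi_{\lambda_t}(C_i)=x_t.\tag{2}$$
If there is no solution, use zero weights.
4. Let $w$ be the weight given to the current round. Send $\Lambda$ a random sign $Y_t\in\{\pm1\}$ with mean $wr_t$.

*Example 1.* Suppose a policy plays $1$ with unknown probability $q>1/2$ and $0$ otherwise, and we announce $x=1/2$. Let $\hat q\ge1/2$ be the fraction of ones in the pool, and take $w=1/(2\hat q)$. Given $\hat q$, the current action is $1$ with probability $\hat q$. Hence $Y_t$ has mean $\theta_t/2$ whatever $q$ and $\hat q$ are. The number $wr_t$ could reveal $\hat q$, but $Y_t$ does not.

**Theorem 1.** *Consider the bounded model and any algorithm $\Lambda$. Let $L_m$ be the binary linear bandit with action set $\mathcal X_m$ and parameters $\theta_{t_m+1},\dots,\theta_{t_{m+1}}$. Algorithm 1 can be coupled with runs of $\Lambda$ on $L_1,\dots,L_M$ so that the following hold.*

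- *Given its pilot, the $m$-th run has exactly the law of $\Lambda$ on $L_m$. With probability at least $1-\delta$, all these runs coincide with those inside Algorithm 1.*
- *With probability at least $1-2\delta$,*
$$R_T\le(1+\gamma)^3\sum_{m=1}^MR^\Lambda(L_m)+2t_1+\frac{c\ell}{\gamma}\Big(d\sum_{m=1}^M\frac{t_{m+1}}{t_m}+\ln T\Big).\tag{3}$$

For $t_m=2^m$ and $\delta=1/T$, the additive term is $O(d^2\log^2T/\gamma)$.

*Proof Outline.* An induction shows that everything $\Lambda$ has seen is independent of the unordered pool. A concentration event then guarantees that (2) is solvable and that true gaps are comparable to gaps in $\mathcal X_m$. Appendix A gives the proof. ∎

### 3.2 Reduction in Polynomial Time

Suppose each context has at most $K$ rational points and is given by a linear optimization oracle. Let $\pi_\lambda$ break ties lexicographically. Suppose also that $\Lambda$ accesses its action set through a linear optimization oracle and plays only points returned by it. Take $\gamma$ rational, set $\ell=cd\ln(3KT)+\ln(1/\delta)$, and define $k$ as before. We change Algorithm 1 in two places.

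**Fixed action space.** A *spanner* of a set is a subset of at most $d$ points that represents every point of the set with coefficients in $[-2,2]$. A spanner can be computed in polynomial time from the oracle [19].

Start with $U=[n]$. Compute a spanner of $\bigcup_{i\in U}\mathcal A_i$ and, for each spanner point, delete from $U$ one context containing it. Call the deleted contexts a *layer*. Do this $(2d+1)k$ times, stopping early if no nonzero action remains. Set
$$x(\lambda)=\frac1{(1+\gamma)n}\sum_{i\in U}\pi_\lambda(\mathcal A_i),\qquad\mathcal X_m=\{x(\lambda):\lambda\in\mathbb R^d\}.$$
The map $\lambda\mapsto x(\lambda)$ is a linear optimization oracle for $\mathcal X_m$, and its queries supply the labels. Inequality (1) holds with $\kappa=d(2d+1)k$.

**Weights.** For a context $C$, define the polytope
$$Q(C)=\operatorname{conv}\big(\{(\pm\pi_{\lambda_t}(C),0)\}\cup\{(\pm a,1):a\in C\}\big)\subset\mathbb R^{d+1}.$$
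Before playing, shuffle the pool and find points $q_i\in Q(C_i)$ with
$$\frac1{|J_t|}\sum_iq_i=(x_t,e)\quad\text{for some }e\le2dk/n.\tag{4}$$
Write the point of the current round as a convex combination of generators, and sample one generator. Play its action and use its sign as the weight $w$. If (4) has no solution, play $\pi_{\lambda_t}(\mathcal A_t)$ and set $w=0$.

**Theorem 2.** *The modified algorithm satisfies the first claim of Theorem 1. It satisfies (3) in expectation, with $d^2$ in place of $d$ and an extra term $c\delta T$. Each round and each oracle call of $\Lambda$ takes oracle-polynomial time in $d$, $T$ and the encoding lengths.*

*Proof Outline.* The deleted layers cover every direction that the remaining contexts use. A rare deviation from the policy can therefore supply whatever reweighting cannot. Appendix B proves this by separation. ∎

### 3.3 Reduction for Sub-Gaussian Noise and Arbitrary Dimension

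We describe one epoch of $\tau$ rounds that starts after round $n$, and we condition on the first $n$ rounds. The inputs are an $\epsilon$-net $\Theta'\subseteq\Theta$ of size $N$, a subset $\Theta''\subseteq\Theta'$, a number $\nu\in(0,2]$, and a surrogate context distribution $\mathcal D'$. Fix $\gamma\in(0,1]$, $\delta\le1/e$ and $\ell\ge2\ln(2N/\delta)$.

**Assumption 1.**

(a) Some $\theta_0\in\Theta''$ has $\|\theta_0-\theta_\star\|\le\epsilon$.

(b) For $\lambda\in\Theta'$ and $\theta\in\operatorname{conv}\Theta''$, the variable $\langle\pi_\lambda(\mathcal A),\theta_\star-\theta\rangle$ with $\mathcal A\sim\mathcal D$ is $\nu$-sub-Gaussian after centering.

(c) For $\lambda,\theta\in\Theta'$, both $f=\langle\pi_\lambda,\theta_\star-\theta\rangle$ and $f=\Delta_{\lambda,\theta_\star}$ satisfy
$$(\mathbb E_{\mathcal D'}f-\mathbb E_{\mathcal D}f)^2\le\frac\ell n\,\mathbb E_{\mathcal D}f^2+\frac{\ell^2}{n^2}.\tag{5}$$

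The learner can always meet this assumption. The choices $\Theta''=\Theta'$ and $\nu=2$ give (a) and, by Hoeffding's lemma, (b). By Bernstein's inequality and a union bound, the empirical distribution of the first $n$ contexts satisfies (c) with $\ell=8\ln(2N/\delta)$, with probability at least $1-\delta$.

**Algorithm 2 (one epoch).** Put $S=\sqrt{1+2\nu^2}$ and $g'(\lambda)=\mathbb E_{\mathcal D'}\pi_\lambda$. Start $\Lambda$ on $\mathcal X=\{g'(\lambda)/S:\lambda\in\Theta'\}$. In each round $t$:

1. On $\Theta''$, set $q_t(\theta)\propto\exp\big(-\frac14\sum_{n<i<t}(r_i-\langle a_i,\theta\rangle)^2\big)$. Let $\hat\theta_t$ be the mean of $q_t$.
2. Receive $g'(\lambda_t)/S$ from $\Lambda$. Play $a_t=\pi_{\lambda_t}(\mathcal A_t)$ and observe $r_t$.
3. Draw $Z_t\sim N(0,1)$ and send $\Lambda$ the value
$$Y_t=\big(r_t+\langle g'(\lambda_t)-a_t,\hat\theta_t\rangle+\nu Z_t\big)/S.$$

**Theorem 3.** *In the sub-Gaussian model, suppose Assumption 1 holds, $\tau\le n/\gamma$, and*
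$$\frac{\ell^2}n+\ell\epsilon^2\le\frac{\gamma^3\nu^2}{100\ln(1/\delta)}.\tag{6}$$
*For any $\Lambda$ there are a probability measure $\mathbb Q$ and an event $G$ with $\mathbb P(G)\ge1-4\delta$ such that the following hold.*

- *Under $\mathbb Q$, $\Lambda$ faces a linear bandit $L$ with action set $\mathcal X$, parameter $\theta_\star$ and conditionally $1$-sub-Gaussian noise.*
- *Every event $F$ satisfies $\mathbb P(F\cap G)\le(1+\gamma)\mathbb Q(F)$.*
- *On $G$, the regret of the epoch is at most $(1+\gamma)^2S\,R^\Lambda(L)+8\tau\epsilon+9\ell/\gamma^2$.*

Since regret is nonnegative, the expected regret of the epoch is at most
$$(1+\gamma)^3S\,\mathbb E_{\mathbb Q}R^\Lambda(L)+8\tau(\epsilon+\delta)+9\ell/\gamma^2.\tag{7}$$

*Proof Outline.* The squared bias in a round is about $\ell/n$ times the squared regression error, and these errors sum to $O(\ell+\tau\epsilon^2)$. Shifting $Z_t$ to cancel the bias therefore changes the likelihood very little. Appendix C gives the proof. ∎

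A short initial phase brings $S$ arbitrarily close to $1$. The following lemma is also proved in Appendix C.

**Lemma 2.** *Let $\Theta$ be totally bounded and $\nu\in(0,2]$. There are $\zeta>0$ and $C$, depending only on $\nu,\mathcal K,\Theta$, such that $C\ln T$ rounds produce a set $\Theta_0\subseteq\Theta$ with the following property. With probability at least $1-1/T$, the choice $\Theta''=\Theta'\cap\Theta_0$ satisfies (a) and (b) for every $\epsilon$-net $\Theta'\subseteq\Theta$ with $\epsilon\le\zeta$.*

## 4 Implications

### 4.1 Equal Minimax Regret

Fix $\mathcal K$, $\Theta$ and one of the two reward models, with a constant parameter $\theta_\star\in\Theta$. Let $\mathfrak R_T^{\rm fix}$ be the minimax expected regret over linear bandits with $\mathcal X\subseteq\mathcal K$. Let $\mathfrak R_T^{\rm ctx}$ be the minimax expected regret over i.i.d. contexts in $\mathcal K$ with an unknown distribution. Both suprema include all reward laws that the model allows.

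Clearly $\mathfrak R_T^{\rm fix}\le\mathfrak R_T^{\rm ctx}$, and $\mathfrak R_T^{\rm fix}$ is nondecreasing in $T$. We also use the known bound $\mathfrak R_T^{\rm fix}\le cd\sqrt T$, which Appendix D proves in our normalization.

**Theorem 4.** *For every $\mathcal K$ and $\Theta$ in $\mathbb R^d$, the following hold.*

- *In the bounded model, if $T\ge d^2\ln^4T$, then $\mathfrak R_T^{\rm ctx}-\mathfrak R_T^{\rm fix}\le c\,d^{5/4}T^{3/8}\sqrt{\ln T}$.*
- *In the sub-Gaussian model, $\mathfrak R_T^{\rm ctx}-\mathfrak R_T^{\rm fix}=o(\sqrt T)$.*
- *If two parameters in $\Theta$ rank some pair of actions in strictly opposite ways, then $\mathfrak R_T^{\rm ctx}/\mathfrak R_T^{\rm fix}\to1$ in both models.*

*Proof.* Let $\Lambda$ be within $1$ of minimax at each horizon. For the first claim, take $\gamma=(d\ln^2T/\sqrt T)^{1/4}\le1$ and $\delta=1/T$. Use $t_m=2^m$ as long as $2^m<\gamma^2T$, followed by one final epoch.

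In (3), the epochs before the last contribute at most $c\gamma d\sqrt T$ in expectation. The last contributes at most
$$(1+\gamma)^3(\mathfrak R_T^{\rm fix}+1)\le\mathfrak R_T^{\rm fix}+c\gamma d\sqrt T.$$
Since $\sum_mt_{m+1}/t_m\le2\log_2T+2/\gamma^2$, the additive term is at most $cd^2\ln^2T/\gamma^3=c\gamma d\sqrt T$. The failure event costs at most $4$. Finally, $\gamma d\sqrt T=d^{5/4}T^{3/8}\sqrt{\ln T}$.

For the second claim, apply (8) below with $p=1/2$ and $b=3/5$. For each fixed $\gamma$, the difference is at most $c\sqrt\gamma\,d\sqrt T+O(T^{2/5})$. Let $T\to\infty$ and then $\gamma\to0$.

For the third claim, let $a,a'$ be the two actions. Use binary rewards on $\mathcal X=\{a,a'\}/(4\sqrt T)$. The KL divergence between the transcripts under the two parameters is at most $4/15$. By Pinsker's inequality, the two probabilities of playing the wrong action sum to at least $1/2$ in every round. Each error costs $\Omega(1/\sqrt T)$, so $\mathfrak R_T^{\rm fix}=\Omega(\sqrt T)$. ∎

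### 4.2 Kernels and General Reward Classes

**Theorem 5.** *In the sub-Gaussian model, suppose $\Theta$ has $\epsilon$-nets of size $\exp(O(\epsilon^{-p}))$ for some $p\in(0,2)$. Put $\alpha_0=\max\{\frac p{1+p},\,1-\frac1{2p}\}$. For every $\alpha>\alpha_0$,*
$$\limsup_{T\to\infty}\frac{\mathfrak R_T^{\rm ctx}}{T^\alpha}=\limsup_{T\to\infty}\frac{\mathfrak R_T^{\rm fix}}{T^\alpha}.$$

*Proof.* Fix $\gamma\in(0,1)$ and $b\in(0,1-\alpha_0)$. First run the procedure of Lemma 2 with $\nu=\gamma$, so that $S\le1+\gamma$.

In an epoch that starts after round $n$, use Algorithm 2 with the empirical distribution, $\epsilon=n^{-b}$ and $\delta=1/n$. Then $\ell=O(n^{pb})$. Since $2pb<1$ and $p<2$, condition (6) and $\epsilon\le\zeta$ hold for all $n$ above a constant $n_*\ge3$. Since $pb<1-b$, the additive term in (7) is $O(n^{1-b})$. Failure of (5) costs $O(1)$ per epoch, and failure of Lemma 2 costs at most $2$.

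Start epochs after the rounds $n_j=\lceil\gamma T/2^j\rceil$, for all $j\ge0$ with $n_j\ge\max(n_*,C\ln T)$. Epoch $0$ has length at most $T\le n_0/\gamma$, and epoch $j\ge1$ has length at most $n_j$. The rounds before the earliest epoch cost $O(\ln T)$. With $\Lambda$ within $1$ of minimax, summing (7) gives
$$\mathfrak R_T^{\rm ctx}\le(1+\gamma)^4\Big(\mathfrak R_T^{\rm fix}+\sum_{j\ge1}\mathfrak R_{n_j}^{\rm fix}\Big)+O(T^{1-b}).\tag{8}$$

Now choose $b>1-\alpha$. If the right-hand limit superior in the theorem is infinite, there is nothing to prove. Otherwise the sum in (8) is $O((\gamma T)^\alpha)$, with a constant independent of $\gamma$. Divide by $T^\alpha$, let $T\to\infty$, and then let $\gamma\to0$. ∎

For a Matérn kernel of smoothness $s$ on $[0,1]^D$, let $\Theta$ be the unit ball of its Hilbert space and $\mathcal K$ the convex hull of the features and $0$. Then $p=2D/(2s+D)<2$ [22]. The regret without contexts is already $\Omega(T^{1/2+p/4})$ [23], and $1/2+p/4>\alpha_0$. Theorem 5 thus applies to every achievable exponent.

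Theorem 3 also covers any finite class $\mathcal F$ of reward functions with values in $[-1,1]$. Represent a context–action pair by its vector of values under all $f\in\mathcal F$, and let $\Theta$ be the coordinate functionals. With $\epsilon=0$, $\gamma=1$, $\nu=2$ and doubling epochs, (7) gives a factor $24$ and an additive cost $O(\log^2(|\mathcal F|T)\log T)$.

### 4.3 Individual Context Distributions

Let $\Theta'\subseteq\Theta$ be a $1/T$-net of size at most $(3T)^d$. Let $\mathcal X_{\mathcal D}=\{\mathbb E_{\mathcal D}\pi_\lambda:\lambda\in\Theta'\}$. Up to discretization, this is the action set that [1] uses when $\mathcal D$ is known.

**Theorem 6.** *In the sub-Gaussian model, suppose $\Lambda$ has expected regret at most $\rho(\mathcal X,\tau)\in[0,\infty]$ on every instance with action set $\mathcal X$ and horizon $\tau$. There is an algorithm that knows $\rho$ but not $\mathcal D$ and that, for every $\mathcal D$, satisfies*
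$$\mathbb ER_T\le c\sum_{0\le j\le\log_2T}\rho(\mathcal X_{\mathcal D},2^j)+cd^2\ln^3T.$$

*Proof.* We use the most favorable surrogate that fits the data. Let $\mathcal F_0$ consist of the functions $\langle\pi_\lambda,\theta'-\theta\rangle$ and $\Delta_{\lambda,\theta'}$ for $\lambda,\theta,\theta'\in\Theta'$. For $f\in\mathcal F_0$ and $h\in\{f,f^2/2\}$, let $\hat h$ be $P_{[n]}h$ rounded to a multiple of $1/n$. With $\ell_1=cd\ln T$, call $\mathcal D'$ *plausible* if every such $h$ satisfies
$$(\hat h-\mathbb E_{\mathcal D'}h)^2\le\frac{\ell_1}n\mathbb E_{\mathcal D'}h^2+\frac{\ell_1^2}{n^2}.$$
The empirical distribution is always plausible. By Bernstein's inequality, $\mathcal D$ is plausible with probability at least $1-1/T$. Select a plausible $\mathcal D'$ that minimizes $\rho(\mathcal X_{\mathcal D'},n)$ to within $1$.

Suppose $\mathcal D$ is plausible. Then $\rho(\mathcal X_{\mathcal D'},n)\le\rho(\mathcal X_{\mathcal D},n)+1$. For $h=f^2/2\in[0,2]$, both distributions satisfy $|\hat h-\mathbb Eh|\le\frac12\mathbb Eh+2\ell_1/n$. Hence
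$$\mathbb E_{\mathcal D'}f^2\le3\mathbb E_{\mathcal D}f^2+16\ell_1/n.$$
The two inequalities for $h=f$ now give (5) on $\mathcal F_0$ with $\ell=8\ell_1$. Each function in Assumption 1(c) is uniformly within $2/T$ of a member of $\mathcal F_0$, so (c) holds with $\ell=c\ell_1$.

Run Algorithm 2 with $\Theta''=\Theta'$, $\gamma=1$, $\nu=2$ and $\epsilon=\delta=1/T$, so that $S=3$. Start epochs after the powers of two $n\ge50\ell^2\ln T$, which ensures (6). To run $\Lambda$ on the unscaled set $\mathcal X_{\mathcal D'}$, repeat each of its actions nine times and return three times the average feedback. Under $\mathbb Q$ this has $1$-sub-Gaussian noise, and the regret on $\mathcal X_{\mathcal D'}/3$ is at most $3\rho(\mathcal X_{\mathcal D'},n)$ in expectation. Summing (7) proves the claim. ∎

### 4.4 Changing and Adversarial Parameters

The reduction in [1] needs many epochs, because a single estimation phase would have to last $\Omega(T)$ rounds. An exact reduction can use one epoch.

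**Corollary 1.** *In the bounded model, a single run of $\Lambda$ gives*
$$\mathbb ER_T\le(1+\gamma)^3\,\mathbb ER^\Lambda(L_1)+cd\sqrt{T\ln T}/\gamma.$$

*Proof.* Apply Theorem 1 with $M=1$, $\delta=1/T$ and $t_1=2\lceil d\sqrt{T\ln T}\rceil$. If $t_1\ge T$, the bound is trivial. ∎

A guarantee for drifting or switching parameters that grows faster than $d\sqrt{T\log T}$ therefore transfers with its leading constant.

For adversarial parameters the usual benchmark is the best fixed policy:
$$\bar R_T=\sup_\pi\mathbb E\sum_t\langle\pi(\mathcal A_t)-a_t,\theta_t\rangle.$$

**Corollary 2.** *Suppose that on every binary linear bandit of horizon $\tau$, $\Lambda$ has expected regret at most $\rho(\tau)$ against each fixed action. With $\gamma=1$, $\delta=1/T$ and $t_m=2^m$, Algorithm 1 satisfies*
$$\bar R_T\le2\sum_m\rho(t_{m+1}-t_m)+c\big(\sqrt{T\ell}+d\ell\ln T\big).$$
*The algorithm of Theorem 2 satisfies the same bound with its own $\ell$ and with $d^2$ in place of $d$.*

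*Proof.* Let $\lambda^*$ be a label within $1/T$ of $T^{-1}\sum_t\theta_t$. The contexts are identically distributed, so the total expected reward of $\pi_{\lambda^*}$ is within $2$ of the best.

Work in the ideal process of Appendix A. The conditional mean of $\langle\pi_{\lambda^*}(\mathcal A_t)-\pi_{\lambda_t}(\mathcal A_t),\theta_t\rangle$ is its average over the contexts of rounds $t,\dots,T$. On the event $\mathcal E$ of that appendix, (1) and (12) bound this mean by
$$2\langle x(\lambda^*)-x_t,\theta_t\rangle+\frac{2\kappa}n+12\sqrt{\frac\ell n}+12\sqrt{\frac\ell{T-t+1}}.$$
Given the pilot, $x(\lambda^*)$ is a fixed action, so the guarantee of $\Lambda$ applies to the first term. Sum over $t$ and take expectations. The complement of $\mathcal E$ costs $O(1)$. For Theorem 2, deviations from $\pi_{\lambda_t}$ add $O(dk\ln T)$, by Appendix B. ∎

## 5 Conclusions

An unknown context distribution does not force misspecification, and it does not change the minimax regret to first order.

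The results have limits. The exact reduction needs bounded rewards and parameters that do not react to the contexts. As in [1], the constructed actions are averages, so bounds that exploit a small number of actions per round do not transfer. We do not know whether the additive $\tilde O(d^2)$ is optimal, or whether Theorem 5 extends to $p\ge2$.

## References

[1] O. A. Hanna, L. F. Yang, C. Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. COLT, 2023.

[2] T. van Erven, J. Mayo, J. Olkhovskaya, C.-Y. Wei. An improved algorithm for adversarial linear contextual bandits via reduction. NeurIPS, 2025; arXiv:2508.11931.

[3] K. Buyukkalayci, O. Hanna, C. Fragouli. Mixing makes Markovian contexts cheap for linear bandits. arXiv:2603.12530.

[4] H. Liu, C.-Y. Wei, H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801.

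[5] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[6] Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.

[7] Arm elimination is optimal for linear bandits. arXiv:2612.23457.

[8] A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

[9] D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[10] D. Simchi-Levi, Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. arXiv:2003.12699.

[11] H. Liu, C.-Y. Wei, J. Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. NeurIPS, 2023.

[12] J. Schneider, J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. NeurIPS, 2023.

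[13] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.

[14] J. Hartline, R. Kleinberg, A. Malekian. Bayesian incentive compatibility via matchings. SODA, 2011.

[15] J.-C. Deville, C.-E. Särndal. Calibration estimators in survey sampling. JASA, 1992.

[16] M. Dudík, J. Langford, L. Li. Doubly robust policy evaluation and learning. ICML, 2011.

[17] G.-S. Kim, M. C. Paik. Doubly-robust lasso bandit. NeurIPS, 2019.

[18] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Annals of Statistics, 2006.

[19] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

[20] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[21] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

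[22] M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sbornik, 1967.

[23] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

# Appendices

We use two standard inequalities.

**Bernstein's inequality.** Suppose a variable has variance $v$ and stays within $B$ of its mean. The average of $n$ samples deviates from the mean by more than $\sqrt{2v\ell/n}+2B\ell/(3n)$ with probability at most $2e^{-\ell}$. This also holds for sampling without replacement [21, Theorem 4].

**A multiplicative martingale bound.** For adapted $X_t\in[0,2]$ and $\gamma\in(0,1]$, with probability at least $1-\delta$,
$$\sum_tX_t\le(1+\gamma)\sum_t\mathbb E[X_t\mid\text{past}]+\frac{2\ln(1/\delta)}\gamma.\tag{9}$$
This follows from $\mathbb Ee^{\gamma X/2}\le\exp(\gamma(1+\gamma)\mathbb EX/2)$ and Markov's inequality.

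## A Proof of Theorem 1

By exchangeability we may write $\mathcal A_t=B_{\sigma(t)}$, where $\sigma$ is a uniform permutation of $[T]$ independent of the list $B_1,\dots,B_T$. We condition on this list throughout, and call $\sigma(t)$ the *index* of round $t$.

### A.1 Exactness

We argue in a form that also covers Theorem 2. A *plan* gives each position $i$ of the shuffled pool a distribution $\mu_i$ on pairs $(a,w)\in C_i\times[-1,1]$, such that
$$\frac1{|J_t|}\sum_i\mathbb E_{\mu_i}[wa]=x_t.$$
It is computed from the pilot, $\lambda_t$ and the shuffled list only. The learner draws $(a_t,w)$ from the distribution at the position of the current round. Solutions of (2) and (4) give plans.

Define the *ideal process* to be the algorithm with one change: when no plan is found, $Y_t$ is a fresh sign with mean $\langle x_t,\theta_t\rangle$. With shared randomness, the real and ideal processes agree until the first such round.

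**Proposition 1.** *In the ideal process, given the pilot, the run of $\Lambda$ in epoch $m$ has exactly the law of $\Lambda$ on $L_m$.*

*Proof.* Condition on $\sigma(1),\dots,\sigma(n)$. Let $V_t$ consist of the random seed of this copy of $\Lambda$ and the signs $Y_{2n+1},\dots,Y_t$. Then $V_{t-1}$ determines $\lambda_t$ and $x_t$. Let $G_t=(\sigma(t+1),\dots,\sigma(T))$. This sequence determines the unordered set $\sigma(J_t)$.

We prove by induction that $V_t$ is independent of $G_t$. For $t=2n$ this holds because $V_{2n}$ is only the seed.

Suppose $V_{t-1}$ is independent of $G_{t-1}=(\sigma(t),G_t)$. Then, given $(V_{t-1},G_t)$, the index $\sigma(t)$ is uniform on $\sigma(J_t)$.

Let $\omega$ be the list of pool indices in shuffled order. Given $(\sigma,V_{t-1})$, it is a uniform ordering of $\sigma(J_t)$. So $\sigma(t)$ is still uniform given $(V_{t-1},G_t,\omega)$. These variables determine the plan, and the position of the current round in $\omega$ is uniform given them. If a plan is found, then
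$$\mathbb E[Y_t\mid V_{t-1},G_t,\omega]=\frac1{|J_t|}\sum_i\mathbb E_{\mu_i}\big[w\langle a,\theta_t\rangle\big]=\langle x_t,\theta_t\rangle.$$
If none is found, the same conditional mean holds by definition. Because $Y_t$ is a sign,
$$\mathbb P(Y_t=1\mid V_{t-1},G_t)=\frac{1+\langle x_t,\theta_t\rangle}2.$$
The right side does not depend on $G_t$. Since $V_{t-1}$ is independent of $G_t$, so is $V_t=(V_{t-1},Y_t)$. This completes the induction, and the last display is the reward law of $L_m$. ∎

### A.2 A Concentration Event

Let $\mathcal H$ consist of the sets
$$\{j:\langle\pi_\lambda(B_j),\phi\rangle>z\}\quad\text{and}\quad\{j:\Delta_{\lambda,\theta_t}(B_j)>z\},$$
for $\lambda\in\Theta'$, $\phi\in\mathbb R^d$, $z\in\mathbb R$ and $t\in[T]$. Halfspaces cut at most $(T+1)^{d+1}$ subsets from $T$ points. Hence $|\mathcal H|\le2(3T)^d(T+1)^{d+1}$, and $2T^2|\mathcal H|e^{-\ell}\le\delta$.

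Write $P_J(H)$ for the fraction of rounds in $J$ whose index is in $H$, and let $P=P_{[T]}$. Let $\mathcal E$ be the event that, for all intervals $J\subseteq[T]$ and all $H\in\mathcal H$,
$$|P_J(H)-P(H)|\le\sqrt{\frac{2P(H)\ell}{|J|}}+\frac{2\ell}{3|J|}.$$
Bernstein's inequality gives $\mathbb P(\mathcal E)\ge1-\delta$. We work on $\mathcal E$ for the rest of this subsection.

Put $u=\gamma/(2+\gamma)\in[\gamma/3,1/3]$. The right side above is at most $uP(H)+\ell/(u|J|)$. Since $(1+u)/(1-u)=1+\gamma$, any two intervals satisfy
$$P_J(H)\le(1+\gamma)P_{J'}(H)+\frac{6\ell}\gamma\Big(\frac1{|J|}+\frac1{|J'|}\Big).\tag{10}$$

Let $F\ge0$ be a function whose level sets $\{F>z\}$, $z\ge0$, belong to $\mathcal H$. Let $I$ consist of the $\min(k,n)$ pilot rounds with the largest values of $F$. The number of pilot rounds outside $I$ with $F>z$ is $(nP_{[n]}(F>z)-k)_+$. By (10) and $|J_t|\ge n$, this is at most $(1+\gamma)nP_{J_t}(F>z)$. Integrating over $z$ gives
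$$\sum_{i\in[n]\setminus I}F(\mathcal A_i)\le(1+\gamma)n\,P_{J_t}F.\tag{11}$$

We also have $|P_J(H)-P(H)|\le3\sqrt{\ell/|J|}$. For $f=\langle\pi_\lambda,\theta_t\rangle$, integrating over $z\in[-1,1]$ gives
$$|P_Jf-P_{J'}f|\le6\sqrt{\ell/|J|}+6\sqrt{\ell/|J'|}.\tag{12}$$

### A.3 The Weights Exist

Fix $\lambda\in\Theta'$ and $\phi\in\mathbb R^d$. On $\mathcal E$, apply (11) to $F=\langle\pi_\lambda,\phi\rangle_+$. Since $y(\lambda)\in Z_I$,
$$\langle x(\lambda),\phi\rangle\le\frac1{(1+\gamma)n}\sum_{i\in[n]\setminus I}F(\mathcal A_i)\le P_{J_t}\langle\pi_\lambda,\phi\rangle_+.$$
The right side is the support function of the compact convex set of all left sides of (2). Since $\phi$ is arbitrary, $x(\lambda)$ belongs to that set. So on $\mathcal E$ a plan is always found, and the real and ideal processes coincide. With Proposition 1, this proves the first claim.

### A.4 Regret

Let $X_t=\Delta_{\lambda_t,\theta_t}(\mathcal A_t)$ for $t>t_1$. Given the past, including earlier indices and $\lambda_t$, the index $\sigma(t)$ is uniform among the unused ones. Thus $\mathbb E[X_t\mid\text{past}]=P_{\{t,\dots,T\}}\Delta_{\lambda_t,\theta_t}$. On $\mathcal E$, integrating (10) over $z\in[0,2]$ gives
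$$\mathbb E[X_t\mid\text{past}]\le(1+\gamma)P_{[n]}\Delta_{\lambda_t,\theta_t}+\frac{12\ell}\gamma\Big(\frac1n+\frac1{T-t+1}\Big).$$
Choose $\lambda^*\in\Theta'$ within $1/T$ of $\theta_t$. By (1),
$$\begin{aligned}P_{[n]}\Delta_{\lambda_t,\theta_t}&=P_{[n]}\Delta_{\lambda^*,\theta_t}+P_{[n]}\langle\pi_{\lambda^*}-\pi_{\lambda_t},\theta_t\rangle\\&\le\frac2T+\frac{2\kappa}n+(1+\gamma)\max_{x\in\mathcal X_m}\langle x-x_t,\theta_t\rangle.\end{aligned}$$
The maximum is the regret of $\Lambda$ in round $t$. Substitute both bounds into (9), use $\kappa\le cd\ell/\gamma$ and $n=t_m/2$, and add $2t_1$ for the initial rounds. This gives (3) with probability at least $1-2\delta$. ∎

## B Proof of Theorem 2

**Concentration.** Define
$$h_\phi(C)=\max_{a\in C}|\langle a,\phi\rangle|,\qquad F_{\lambda,\phi,\mu}(C)=\max\{|\langle\pi_\lambda(C),\phi\rangle|,\ h_\phi(C)-\mu\}.$$
Enlarge $\mathcal H$ by allowing all $\lambda\in\mathbb R^d$ and adding the level sets of all $F_{\lambda,\phi,\mu}$.

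Any $q$ linear forms in $D$ variables have at most $(2q+1)^D$ sign patterns. On $B_1,\dots,B_T$, the policy $\pi_\lambda$ is determined by the signs of at most $TK^2$ forms $\langle a-a',\lambda\rangle$. Given the policy, each new level set is determined by the signs of at most $4TK$ forms in $(\phi,\mu,z)$. Hence $\ln(2T^2|\mathcal H|)\le cd\ln(3KT)$, and Appendix A.2 applies with the new $\ell$.

**Feasibility.** We show that (4) is solvable on $\mathcal E$. If $x_t=0$, take $q_i=0$. Otherwise all $(2d+1)k$ layers were formed.

Put $e_0=2dk/n$ and suppose (4) has no solution. Then the compact convex set $|J_t|^{-1}\sum_iQ(C_i)$ is strictly separated from the closed ray $\{(x_t,e):e\le e_0\}$. Write the separating functional as $(\phi,-\mu)$. It is bounded below on the ray, so $\mu\ge0$. With $F=F_{\lambda_t,\phi,\mu}$, separation gives
$$\langle x_t,\phi\rangle-\mu e_0>P_{J_t}F.\tag{13}$$

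Let $I$ be the set in (11) for this $F$, and let $h=\max_{i\in U}h_\phi(\mathcal A_i)$. By the spanner property, each layer contains a context with $h_\phi\ge h/(2d)$. At least $2dk$ layers are disjoint from $I$. Since $F\ge0$,
$$\begin{aligned}\sum_{i\in[n]\setminus I}F(\mathcal A_i)&\ge\sum_{i\in U}\langle\pi_{\lambda_t}(\mathcal A_i),\phi\rangle-kh+2dk\Big(\frac h{2d}-\mu\Big)\\&=(1+\gamma)n\langle x_t,\phi\rangle-2dk\mu.\end{aligned}$$
By (11), $P_{J_t}F\ge\langle x_t,\phi\rangle-\mu e_0$. This contradicts (13). Proposition 1 now gives the first claim of Theorem 1.

**Regret.** Appendix A.4, with $\kappa=d(2d+1)k$, bounds the regret of the actions $\pi_{\lambda_t}(\mathcal A_t)$. The learner deviates from such an action only when the sampled generator has last coordinate $1$. In the ideal process the current position is uniform given the plan, so this has probability at most $e_0$. Deviations therefore cost at most $cdk\sum_mt_{m+1}/t_m$ in expectation. The failure events cost at most $c\delta T$.

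**Running time.** For rational polytopes of bounded vertex encoding length, optimization and separation are equivalent in oracle-polynomial time. In the same time, a rational point of the polytope can be written as a convex combination of vertices [20, Theorems 6.4.9 and 6.5.11].

Lexicographic maximizers are obtained by perturbing the objective. Each $Q(C_i)$ has an optimization oracle, so (4) is a linear program with a separation oracle. A vertex $(y,1)$ of $Q(C)$ has $y\in C$ or $-y\in C$, and testing whether $y\in\operatorname{conv}C$ decides which. At most $n$ spanners are computed per epoch. ∎

## C Proofs of Theorem 3 and Lemma 2

### C.1 Proof of Theorem 3

Sums run over the rounds of the epoch. The past at round $t$ includes $\lambda_t$ but not $\mathcal A_t$.

**Regression error.** Define
$$D_t=\sum_\theta q_t(\theta)\,\mathbb E_{\mathcal D}\langle\pi_{\lambda_t},\theta-\theta_\star\rangle^2.$$
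With $u=\langle a_t,\theta-\theta_\star\rangle$, let $\xi_t(\theta)=u^2/4-\eta_tu/2$. This differs from $\frac14(r_t-\langle a_t,\theta\rangle)^2$ by a term that does not involve $\theta$. Since $|u|\le2$, averaging over the noise gives
$$\mathbb Ee^{-\xi_t(\theta)}\le e^{-u^2/8}\le1-u^2/11,\qquad\mathbb Ee^{\xi_t(\theta_0)}\le e^{3\epsilon^2/8}.$$

Let $W_t=|\Theta''|^{-1}\sum_{\theta\in\Theta''}\exp(-\sum_{n<i\le t}\xi_i(\theta))$. Then $W_t/W_{t-1}=\sum_\theta q_t(\theta)e^{-\xi_t(\theta)}$ has conditional mean at most $e^{-D_t/11}$. By Markov's inequality, each of the following holds with probability at least $1-\delta$:
$$\frac1{11}\sum_tD_t\le\ln\frac1\delta-\ln W_{n+\tau},\qquad\sum_t\xi_t(\theta_0)\le\frac{3\tau\epsilon^2}8+\ln\frac1\delta.$$
Also $-\ln W_{n+\tau}\le\ln N+\sum_t\xi_t(\theta_0)$. So with probability at least $1-2\delta$,
$$\sum_tD_t\le11\ell+5\tau\epsilon^2.\tag{14}$$

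**Bias.** Let $f_t=\langle\pi_{\lambda_t},\theta_\star-\hat\theta_t\rangle$ and $\beta_t=(\mathbb E_{\mathcal D}f_t-\mathbb E_{\mathcal D'}f_t)/\nu$. Both are determined by the past. The definition of $Y_t$ gives
$$SY_t-\langle g'(\lambda_t),\theta_\star\rangle=\eta_t+\big(f_t(\mathcal A_t)-\mathbb E_{\mathcal D}f_t\big)+\nu(Z_t+\beta_t).\tag{15}$$
By (5) and Jensen's inequality, $\nu^2\beta_t^2\le\ell D_t/n+\ell^2/n^2$. Using (14), $\tau\le n/\gamma$ and (6),
$$\sum_t\beta_t^2\le\frac{12}{\gamma\nu^2}\Big(\frac{\ell^2}n+\ell\epsilon^2\Big)\le\frac{\gamma^2}{8\ln(1/\delta)}.\tag{16}$$

**Change of measure.** Define $\mathbb Q$ by drawing $Z_t$ from $N(-\beta_t,1)$ and leaving all other conditional laws unchanged. In (15), integrate first over $Z_t$, then over $\eta_t$, and then over $\mathcal A_t$ using Assumption 1(b). This shows that under $\mathbb Q$ the right side is conditionally sub-Gaussian with parameter $\sqrt{1+2\nu^2}=S$. The same holds given only the history of $\Lambda$, by the tower property. This proves the first claim.

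The likelihood ratio satisfies
$$\ln\frac{d\mathbb P}{d\mathbb Q}=\sum_t\big(\beta_tZ_t+\beta_t^2/2\big).$$
Put $z=4\ln(1/\delta)/\gamma$. Under $\mathbb P$, the variable $\exp(z\sum_t\beta_tZ_t-z^2\sum_t\beta_t^2/2)$ has mean one. So with probability at least $1-\delta$,
$$\sum_t\beta_tZ_t\le\frac z2\sum_t\beta_t^2+\frac\gamma4.$$
Together with (16), this bounds the log-likelihood ratio by $\gamma/2+\gamma^2/16\le\ln(1+\gamma)$.

Let $G$ be the intersection of this event, the event (14), and the event (9) for $X_t=\Delta_{\lambda_t,\theta_\star}(\mathcal A_t)$. Then $\mathbb P(G)\ge1-4\delta$, and the second claim follows.

**Regret.** Let $\mu$ and $\mu'$ be the means of $\Delta_{\lambda,\theta_\star}$ under $\mathcal D$ and $\mathcal D'$. By (5), $\mu\le\mu'+\sqrt{2\mu\ell/n}+\ell/n$. By AM–GM, the square root is at most $\frac{\gamma\mu}{1+\gamma}+\frac{(1+\gamma)\ell}{2\gamma n}$. Hence
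$$\mu\le(1+\gamma)\mu'+\frac{4\ell}{\gamma n}.$$
Moreover, $\mu'\le2\epsilon+\langle g'(\theta_0)-g'(\lambda),\theta_\star\rangle$. The last inner product is at most $S$ times the gap of $g'(\lambda)/S$ in $\mathcal X$. Substituting into (9) proves the third claim. ∎

### C.2 Proof of Lemma 2

Define $\zeta$ by $16\zeta e^{32/\nu^2}=\nu^2$, and let $\mathcal N\subseteq\Theta$ be a finite $\zeta$-net. For each pair $\lambda,\lambda'\in\mathcal N$, use a block of $\lceil c\zeta^{-2}\ln(2|\mathcal N|T)\rceil$ rounds. In that block, play an action attaining
$$h(\mathcal A_t)=\max_{a\in\mathcal A_t}|\langle a,\lambda-\lambda'\rangle|,$$
and let $s_t$ be the sign of $\langle a_t,\lambda-\lambda'\rangle$. Let $\Theta_0$ consist of those $\theta\in\Theta$ for which the average of $s_t(r_t-\langle a_t,\theta\rangle)$ has absolute value at most $2\zeta$ in every block.

With probability at least $1-1/T$, every block has two properties. The average of $s_t\eta_t$ has absolute value at most $\zeta$, and the average of $h(\mathcal A_t)$ is within $\zeta$ of its mean. On this event $\Theta_0$ contains every parameter within $\zeta$ of $\theta_\star$, which gives (a).

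For $\theta\in\Theta_0$, take the block with $\|\lambda-\theta_\star\|\le\zeta$ and $\|\lambda'-\theta\|\le\zeta$. There the average of $s_t\langle a_t,\theta_\star-\theta\rangle$ is at most $3\zeta$. So the average of $h$ is at most $5\zeta$, and $\mathbb E_{\mathcal D}h\le6\zeta$. Therefore
$$\mathbb E_{\mathcal D}\max_{a\in\mathcal A}|\langle a,\theta_\star-\theta\rangle|\le8\zeta.$$
By convexity, this also holds on $\operatorname{conv}\Theta_0$.

The centered variable $X$ in (b) thus has $|X|\le4$ and variance at most $16\zeta$. If $|z|\ge8/\nu^2$, then $\mathbb Ee^{zX}\le e^{4|z|}\le e^{\nu^2z^2/2}$. Otherwise Taylor's theorem gives
$$\mathbb Ee^{zX}\le1+\frac{z^2}2\cdot16\zeta e^{32/\nu^2}\le e^{\nu^2z^2/2}.\qquad∎$$

## D The Bound $\mathfrak R_T^{\rm fix}\le cd\sqrt T$

This rate is known [7, 8], as is the use of larger failure probabilities in later phases. We include a proof under our normalization. Rewards in $[-1,1]$ are $1$-sub-Gaussian about their mean, so it covers both models.

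In phase $j\ge1$, choose $n_j=2^jd$ surviving actions, with repetition allowed, to maximize the determinant of $V=\sum_ix_ix_i^\top$ on the span of the survivors. Replacing $x_i$ by a survivor $x$ multiplies the determinant by
$$(1-\|x_i\|_{V^{-1}}^2)(1+\|x\|_{V^{-1}}^2)+(x_i^\top V^{-1}x)^2\le1.$$
Summing over $i$ gives $\|x\|_{V^{-1}}^2\le2d/n_j$.

Play these actions and fit least squares. Apply a union bound over a $1/2$-net of the unit sphere with at most $5^d$ points. In a completed phase, with probability at least $1-n_j/T$, all surviving means are then estimated to within
$$e_j=4\sqrt{d\,(2d+\ln(T/n_j))/n_j}.$$
Discard the actions whose estimated gap exceeds $2e_j$.

Set $e_0=1/2$. If the first $j-1$ phases succeed, an optimal action has survived them and every action played afterwards has gap at most $4e_{j-1}$. Phase $j$ then costs at most $4n_je_{j-1}$. The event that phase $j$ is the first to fail costs at most $(n_j/T)\cdot4Te_{j-1}$ in expectation. Summing $8n_je_{j-1}$ over the phases gives $cd\sqrt T$. ∎
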